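# Achievable Rates for Channels with Synchronization Errors at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We lower bound the capacity $C$ of a binary memoryless synchronization error channel with finite mean output length, followed by a binary input memoryless symmetric channel $W$. Let $C_s>0$ be the capacity of the first channel, let $r$ be its mean output length per input bit under capacity achieving inputs, and put $L=r/C_s$. Earlier bounds in terms of $C_s$ subtract a noise penalty and can become vacuous. We prove that
$$C\ \ge\ \max\Big\{C_s-r(1-c),\ \tfrac1{16}\,C_s\,\rho^{\,8\lceil 10L(10+\log L)\rceil}\Big\},$$
where $c$ and $\rho$ are the capacity and the $\chi^2$-information of $W$. The first term implies the bounds of Rahmati and Duman. The second is positive whenever $c>0$. We also show that both terms have the right form in the worst case as $L\to\infty$. For fixed $W$ with $0<c<1$, the smallest possible ratio $C/C_s$ lies between $\rho^{(2+o(1))L\log L}$ and $\rho^{(1/2-o(1))L\log L}$. For erasures of probability $s/L$, with $s$ fixed, it tends to $\max\{1-s,0\}$.

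## I. Introduction

A receiver that suffers insertions and deletions usually observes the surviving symbols in noise as well. Synchronization errors are hard to analyze even on their own, so it is useful to know how much of the noise-free capacity is guaranteed to remain after noise is added. This paper determines the order of that guarantee.

We consider a cascade of two independent channels. The first is a binary memoryless channel with synchronization errors in the sense of Dobrushin [2], with capacity $C_s$ and $r$ output bits per input bit on average. The second is a binary input symmetric channel $W$ with output laws $W_0,W_1$. For a finite output alphabet, the main result of Rahmati and Duman [1, Theorems 1–4] can be written as
$$C\ \ge\ C_s-r\Big[H(W_0)+\log\Big(2\sum_z\bar W(z)^2\Big)\Big],\qquad \bar W=\tfrac12(W_0+W_1),\tag{1}$$
where logarithms are in base 2. They treat additive white Gaussian noise (AWGN) as a limit of quantized channels. For a binary symmetric channel (BSC) with crossover probability $p$, the bound is $C_s-rh(p)$, where $h$ is the binary entropy function.

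Most other results concern particular channels; see the survey [3]. Gallager [4] and Fertonani, Duman and Erden [5] bound the capacity of insertion/deletion/substitution channels. Kazemi and Duman [6] characterize the deletion/substitution capacity for small error probabilities. McBain and Viterbo [7] study geometric duplications with Gaussian noise.

The closest recent work is by Aghajan and Duman [8], who sharpen (1) for repetition channels followed by a BSC, using Mrs. Gerber's lemma. For deletion probability $p_d$ they obtain, among other bounds,
$$C\ \ge\ (1-p_d)\,[\,h(p\star0.1177)-h(p)-0.4043\,],\tag{2}$$
where $p\star a=p(1-a)+a(1-p)$. Like (1), this has a noise threshold: it is negative for $0.03\le p\le 1/2$. We know of no earlier bound in terms of $C_s$, $r$ and $W$ that is positive at every noise level.

Theorem 1 gives such a bound, assuming only that the first channel has finite mean output lengths. It guarantees a fraction $\frac1{16}\rho^{O(L\log 2L)}$ of $C_s$. Theorem 2 determines the worst-case exponent to within a factor $4+o(1)$ as $L\to\infty$. In particular, the factor $\log L$ is necessary, although it disappears if every input bit produces the same number of output bits. The constants in these bounds are too large for numerical use. Our numerical gains over (1) and (2) come from the elementary Proposition 1.

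Several of our tools are borrowed. We reveal side information and subtract its entropy, as in [5]. Coarse synchronization at low signal to noise ratio is used by Huang, Niesen and Gupta [9]. Unbiased inversion of noise goes back to randomized response [10]. Hiding information with a code of large dual distance is the idea of Ozarow and Wyner [11].

Section II defines the channel models. Section III proves two lemmas on the noise-free channel. Section IV derives the achievable rates, and Section V shows in what sense they are optimal. Section VI gives numerical examples, and Section VII concludes.

## II. Channel Models

### A. The Synchronization Error Channel

Each input bit $a$ is replaced, independently, by a *block* drawn from a law $P_a$ on finite binary strings. The empty string is allowed, and the mean block lengths $r_0,r_1$ are finite. An input $X$ of length $n$ produces blocks $B_1,\dots,B_n$. The output is their concatenation $Y$, of length $M$. Passing each bit of $Y$ through $W$ gives $Z$.

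As in [1], we work with
$$C_s=\lim_{n\to\infty}\tfrac1n\max I(X;Y),\qquad C=\lim_{n\to\infty}\tfrac1n\max I(X;Z).$$
The limits exist by subadditivity. For finite output alphabets and $r_0,r_1>0$ they are the operational capacities [2].

We assume $C_s>0$. Fix input laws with $I(X;Y)/n\to C_s$, and let $r$ be any limit point of $E[M]/n$. For Gallager's insertion/deletion model, $r=1-p_d+p_i$. Since $I(X;Y)\le E[M]+H(M)$ and $H(M)=O(\log n)$, we have
$$L:=r/C_s\ge1 .$$

### B. The Symmetric Noise Channel

We call $W$ symmetric if an involution of its output alphabet interchanges $W_0$ and $W_1$. This covers all the noise models of [1]. Let $c$ be its capacity, and write
$$W_y(dz)=\big(1+(-1)^y\phi(z)\big)\,\bar W(dz),\qquad \rho=\int\phi^2\,d\bar W .$$
Then $|\phi|\le1$, the law of $\phi$ under $\bar W$ is symmetric about zero, and $\rho>0$ if and only if $c>0$. For a BSC, $\rho=(1-2p)^2$. For an erasure channel, $\rho=c$.

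A hard decision, with ties broken by a fair coin, turns $W$ into a BSC with crossover probability
$$p=\tfrac12\Big(1-\int|\phi|\,d\bar W\Big)\le\tfrac12(1-\rho).\tag{3}$$

### C. A Simple Example

Let $L$ be an integer, and let $P_a$ be uniform on the $L$-bit strings of parity $a$. Then $C_s=1$ and $r=L$. With erasures, $C=\rho^L$, so a general bound must allow a loss that is exponential in $L$. With a BSC,
$$C_s-C=h\big(\tfrac12-\tfrac12(1-2p)^L\big)\sim rh(p)\qquad(p\to0),$$
so the penalty $rh(p)$ cannot be improved to first order.

If all blocks have the same length $r$, an exponent of order $L$ always suffices. Indeed, the total variation distance between $P_0$ and $P_1$ is at least $C_s$. By (3), the inverse of the hard decision matrix has $\ell_1$ norm at most $1/\rho$, so the distance after noise is at least $\rho^rC_s$. Here $1\le r\le L$, and Pinsker's inequality gives $C\ge\frac12\rho^{2r}C_s^2\ge C_s\rho^{2L}/(2L)$. This argument needs the receiver to know the block boundaries, and Section V shows that its conclusion fails in general.

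## III. Information Bounds for Channels with Synchronization Errors

We first record two standard facts. If $U_1,\dots,U_K$ are independent and $\mathcal S$ is discrete side information, then
$$I(U_1,\dots,U_K;Z)\ \ge\ \sum_i I(U_i;Z,\mathcal S)-H(\mathcal S).\tag{4}$$
If $\nu_1,\dots,\nu_R$ are random nonnegative integers and $R$ is a function of $\Xi$, comparison with a geometric law of mean $a>0$ gives
$$H(\nu_1,\dots,\nu_R\mid\Xi)\ \le\ E[R]\log(1+a)+E\Big[\sum_j\nu_j\Big]\log(1+1/a).\tag{5}$$

Fix integers $k,\ell\ge2$. The *cost* of an input word $u$ is $\kappa(u)=\sum_i(r+r_{u_i})$. Let $\mathcal U$ be the finite set of words of cost at most $k\ell$, including the empty word. Each $u\in\mathcal U$ has length at most $k\ell/r$ and mean output length at most $k\ell$.

When $u$ is sent, its *head* is the string $T=B_1\cdots B_i$, where $i\le|u|$ is the largest index with $|B_1\cdots B_i|\le\ell$. Let $P(t|u)$ be the law of the head, and let $\Gamma$ be the capacity of the discrete memoryless channel $P(t|u)$ with input alphabet $\mathcal U$.

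The first lemma shows that heads carry much information. The second converts this information into bounded test functions.

**Lemma 1.** We have
$$\Gamma\ \ge\ \frac{\ell}{(1+2/k)L}-\log5 .$$

*Proof.* We cut a transmission of length $n$ into segments. Put $s_0=0$. Given $s=s_{j-1}$, let $u$ be the longest prefix of $X_{s+1}\cdots X_n$ that lies in $\mathcal U$, and let $T_j=B_{s+1}\cdots B_{s+i}$ be its head.

- If $s+i=n$, set $A_j=\text{end}$, let $R_j$ be empty, and stop with $J=j$.
- Otherwise set $s_j=s+i+1$, $R_j=B_{s_j}$ and $A_j=(X_{s_j},\mathbf 1\{i<|u|\})$.

The tag $A_j$ takes five values. Let $O_j=(T_j,A_j,R_j)$, with a dummy value for $j>J$. These records determine $Y$, and $O_{<j}$ determines whether $J\ge j$.

On $\{J\ge j\}$, the event $\{s_{j-1}=s,\ O_{<j}=o\}$ depends only on $X,B_1,\dots,B_s$. Hence, given $(X,s_{j-1},O_{<j})$, the string $T_j$ has law $P(\cdot|u)$. Therefore
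$$I(X;T_j\mid O_{<j})\le I(X,s_{j-1};T_j\mid O_{<j})\le\Gamma\,\Pr(J\ge j).$$
The tag adds at most $\Pr(J\ge j)\log5$.

The block $R_j$ adds nothing. To see this, condition on $X,s_{j-1},O_{<j},i$ and $T_j$. If $A_j=(a,0)$, then $R_j$ has law $P_a$. If $A_j=(a,1)$, it has law $P_a$ conditioned on length greater than $\ell-|T_j|$. In both cases the law depends only on $(T_j,A_j)$. The chain rule now gives
$$I(X;Y)\le E[J]\,(\Gamma+\log5).$$

Every segment except the last has output length greater than $\ell$ or input cost greater than $k\ell$. Thus $J\le1+M/\ell+\kappa(X)/(k\ell)$. Also $E[\kappa(X)]=nr+E[M]$. Dividing by $n$ and passing to the limit yields $C_s\le\frac r\ell(1+2/k)(\Gamma+\log5)$. ∎

**Lemma 2.** Let $\Lambda\ge2$ and $G=4\ell\Lambda$, and suppose $\Gamma\ge\log\Lambda+4$. Then there are a law $\pi$ on $\mathcal U$ and functions $g_u$ from heads to $[0,G]$, vanishing on the empty string, such that
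$$\sum_u\pi(u)g_u(t)\le1\ \text{ for all }t,\qquad \sum_tP(t|u)g_u(t)=\Lambda\ \text{ whenever }\pi(u)>0 .$$

*Proof.* Let $U\sim\pi_0$ achieve $\Gamma$, and let $Q$ be the law of its head $T$. Put $\imath=\log\big(P(T|U)/Q(T)\big)$ and $a=E\min\{2^\imath,G\}$.

There are fewer than $2^{\ell+1}$ heads, and $2^\imath\le1/Q(T)$. So $\Pr(\imath>\ell+1+x)\le2^{-x}$, and $E(\imath-\ell-1)^+\le\log e$. Pointwise,
$$\imath\le\log\min\{2^\imath,G\}+(\ell+1)\mathbf 1\{2^\imath\ge G\}+(\imath-\ell-1)^+ .$$
By Jensen's and Markov's inequalities, $\Gamma\le\log a+(\ell+1)a/G+\log e$. If $a\le2.5\Lambda$, the right side is less than $\log\Lambda+4$. Hence $a>2.5\Lambda\ge2\Lambda+1$.

Define $g^0_u(t)=\min\{P(t|u)/Q(t),G\}$ for nonempty $t$ with $Q(t)>0$, and $g_u^0(t)=0$ otherwise. Then $\sum_u\pi_0(u)g_u^0(t)\le1$. Let $\Lambda_u=\sum_tP(t|u)g_u^0(t)$. The empty head contributes at most 1 to $a$, so $\sum_u\pi_0(u)\Lambda_u\ge2\Lambda$. Consequently
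$$\zeta:=\sum_{u:\Lambda_u\ge\Lambda}\pi_0(u)\Lambda_u\ge\Lambda .$$
For words with $\Lambda_u\ge\Lambda$, take $\pi(u)=\pi_0(u)\Lambda_u/\zeta$ and $g_u=g_u^0\Lambda/\Lambda_u$. For all other words take both to be zero. These have the stated properties. ∎

## IV. Achievable Rates over Symmetric Noisy Channels with Synchronization Errors

The following theorem is our main lower bound.

**Theorem 1.** For every synchronization error channel of Section II-A and every symmetric $W$,
$$C\ \ge\ \max\Big\{C_s-r(1-c),\ \tfrac1{16}\,C_s\,\rho^{\,8\ell_0}\Big\},\qquad \ell_0=\lceil10L(10+\log L)\rceil .$$

**Corollary 1.** If both channels in the cascade have positive capacity, so does the cascade.

We prove the theorem through three propositions, suited to weak, moderate and arbitrary noise. Since $\ell_0\le L(101+10\log L)$, we have
$$\log\ell_0\le6.66+1.15\log L.\tag{6}$$

### A. Weak Noise

A *repetition channel* replaces each bit by $j$ copies of itself with probability $q_j$.

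**Proposition 1.** We have $C\ge C_s-r(1-c)$. Moreover, for a repetition channel and any input law,
$$I(X;Z)\ \ge\ I(X;Y)-H(Y|Z)+q_0q_1(1-c)\,E\,\#\{i:X_i\ne X_{i+1}\}.\tag{7}$$

*Proof.* Since $X\to Y\to Z$ is a Markov chain,
$$I(X;Z)=I(X;Y)-H(Y|Z)+H(Y|X,Z).$$
The equivocation of one bit sent through $W$ is concave and symmetric in the law of that bit. It is therefore at most its value $1-c$ at the uniform law. Conditioning on $M$ and summing over positions gives $H(Y|Z)\le(1-c)E[M]$. This proves the first claim.

For (7), group the input positions into disjoint adjacent pairs. Call a pair *ambiguous* if its bits differ and its copy counts are $(0,1)$ or $(1,0)$. Reveal all copy counts, except for their order within ambiguous pairs. Given this and $X$, the string $Y$ is known apart from one independent fair bit, at a known position, for each ambiguous pair. So $H(Y|X,Z)$ is at least $1-c$ times the expected number of ambiguous pairs. Averaging over the two possible pairings gives (7). ∎

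The bracket in (1) equals $1-c+H(\bar W)-H_2(\bar W)$, where $H_2$ is the Rényi entropy of order 2. Proposition 1 is thus strictly stronger than (1) unless $\bar W$ is uniform on its support, as it is for a BSC. Quantization cannot increase $c$, so it also implies the AWGN bounds of [1].

Without its last term, (7) is the starting point of [8]. That term counts local ambiguities, in the spirit of [12].

### B. Moderate Noise

**Proposition 2.** If the probability $p$ in (3) is at most $1/(25L)$, then $C\ge\frac1{16}C_s(1-p)^{\ell_0}$.

*Proof.* By data processing we may take $W$ to be a BSC. Realize its errors as an infinite i.i.d. sequence, independent of the input and the blocks. Let $k=2$, $\ell=\ell_0$ and $\eta=(1-p)^\ell$.

Send independent words $U_1,\dots,U_K\in\mathcal U$ drawn from the law achieving $\Gamma$, and pad the input with zeros to length $\lceil2K\ell/r\rceil$. Let $T_i$ be the head of $U_i$, and let $M_i$ be the output length of the first $i$ words.

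Let $\Xi_i$ indicate that positions $M_{i-1}+1,\dots,M_{i-1}+\ell$ are free of errors. Then $\Xi_i$ has mean $\eta$ and is independent of $(U_i,T_i)$. The side information $\mathcal S$ consists of all the $\Xi_i$, together with $M_{i-1}$ and $|T_i|$ for those $i$ with $\Xi_i=1$. For these $i$ the receiver can read $T_i$ exactly, so $I(U_i;Z,\mathcal S)\ge\eta\Gamma$.

The indicators have entropy at most $K\eta\log(e/\eta)$. Given the indicators, the lengths cost at most $K\eta\log(2\ell)$. The increments between revealed offsets have expected sum at most $2K\ell$. By (5) with $a=2\ell/\eta$, they cost at most $K\eta\log(4e\ell/\eta)$. Hence
$$H(\mathcal S)\le K\eta\,[\,6+2\log\ell+2\log(1/\eta)\,].$$
By (4) and Lemma 1, letting $K\to\infty$,
$$C\ \ge\ \frac{r\eta}{2\ell}\Big[\frac\ell{2L}-8.33-2\log\ell-2\log\frac1\eta\Big].$$
By (6), $8.33+2\log\ell\le\ell/(4L)$. Also $2\log(1/\eta)\le2\ell\frac p{1-p}\log e\le\ell/(8L)$. The bracket is therefore at least $\ell/(8L)$. ∎

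For example, take a BSC with $h(p)=s/L$, where $s$ is fixed and $L\to\infty$. Then $p\sim s/(L\log L)$, and Proposition 2 gives $C/C_s\ge e^{-10s}/16-o(1)$. Bound (1) gives nothing once $s\ge1$.

### C. Arbitrary Noise

When the noise is strong, revealing exact positions costs too much. Instead we repeat each word many times. The receiver estimates the frequencies of $\ell$-bit patterns in the noise-free output, which requires only coarse synchronization.

**Proposition 3.** If integers $k,\ell\ge2$ satisfy
$$\ell\ \ge\ (1+2/k)\,L\,\big(14+\log(k\ell^2)\big),\tag{8}$$
then
$$C\ \ge\ \frac{r\,\rho^\ell}{2^{19}k^3\ell^7}.$$

The following lemma supplies the estimator.

**Lemma 3.** Let $f:\{0,1\}^\ell\to[0,G]$, and let $\tilde f$ be the multilinear polynomial with $\tilde f((-1)^{y_1},\dots,(-1)^{y_\ell})=f(y)$ for all $y$. Fix $y$. Suppose $\xi_1,\dots,\xi_\ell$ are independent, and $\xi_j$ has mean $(-1)^{y_j}$ and variance at most $1/\rho-1$. Then $\tilde f(\xi)$ has mean $f(y)$ and variance at most $G^2\rho^{-\ell}/4$.

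*Proof.* Expand $\tilde f(\xi)=\sum_{S}a_S\prod_{j\in S}(\xi_j-E\xi_j)$, where $a_\emptyset=f(y)$. For $S\ne\emptyset$, the coefficient $a_S$ is an average of $\pm f$ over a subcube, with half of the signs positive. Thus $|a_S|\le G/2$. The products are orthogonal, so the variance is at most $\frac{G^2}4\sum_S(1/\rho-1)^{|S|}=\frac{G^2}4\rho^{-\ell}$. ∎

***Proof of Proposition 3.*** Assume $\rho>0$, and set
$$\Lambda=2^7k\ell^2,\qquad G=4\ell\Lambda=2^9k\ell^3,\qquad N=\lceil G^2\rho^{-\ell}\rceil,\qquad w=Nk\ell .$$
By (8) and Lemma 1, $\Gamma\ge\log\Lambda+4$. Take $\pi$ and $g_u$ from Lemma 2. For $v\in\{0,1\}^\ell$ define
$$f_u(v)=\frac1\ell\sum_{j=1}^\ell g_u(v_1\cdots v_j).$$
Then $0\le f_u\le G$ and $\sum_u\pi(u)f_u(v)\le1$.

*Input and side information.* Draw $U_1,\dots,U_K$ independently from $\pi$. Send each word $N$ times in succession, and pad the input with zeros to length $\lceil Kw/r\rceil$. Let $M_i$ be the output length after the last copy of $U_i$, with $M_0=0$. Then $E[M_K]\le Kw$.

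Put $J_i=\lfloor M_i/w\rfloor$, $F_i=J_i-J_{i-1}+1$ and $\mathcal S=(J_1,\dots,J_K)$. We have $E[J_K]\le K$. Using (5) with $a=1$, and $\log F_i\le F_i-1$, we get
$$H(\mathcal S)\le2K,\qquad\sum_iE\log F_i\le K.\tag{9}$$

*Scores.* Extend $Y$ by zeros. Let $\xi_t=\phi(Z_t)/\rho$ for $t\le M$, and $\xi_t=1$ for $t>M$. Conditioned on all words and blocks, the $\xi_t$ are independent. Since $\phi$ and $\phi^3$ have mean zero under $\bar W$, the variable $\xi_t$ has mean $(-1)^{Y_t}$ and second moment at most $1/\rho$. Define
$$S_i(u)=\frac1{wF_i}\sum_tf_u(Y_{t+1}\cdots Y_{t+\ell}),\qquad \hat S_i(u)=\frac1{wF_i}\sum_t\tilde f_u(\xi_{t+1},\dots,\xi_{t+\ell}).$$
Both sums run over the $wF_i$ offsets $t$ with $wJ_{i-1}\le t<w(J_i+1)$. Thus $\sum_u\pi(u)S_i(u)\le1$, and $\hat S_i$ is a function of $(Z,\mathcal S)$.

Windows at distance at least $\ell$ are conditionally independent. By Lemma 3, $\hat S_i(u)$ has conditional mean $S_i(u)$ and conditional variance at most $2\ell G^2\rho^{-\ell}/(4w)\le1/4$. So for every $u$,
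$$E\big[\,|\hat S_i(u)-S_i(u)|\ \big|\ \text{words, blocks}\,\big]\le\tfrac12.\tag{10}$$

*The score of the transmitted word.* Let $\bar g_i$ be the average of $g_{U_i}$ over the heads of the $N$ copies of $U_i$. Given $U_i$, this is an average of independent variables in $[0,G]$ with mean $\Lambda$. Hence $E|\bar g_i-\Lambda|\le G/(2\sqrt N)\le1/2$.

Copies with nonempty heads begin at distinct offsets in the summation range. Each such head is a prefix of the window at its offset. Therefore
$$S_i(U_i)\ \ge\ \frac{N\bar g_i}{\ell wF_i}=\frac{\bar g_i}{k\ell^2F_i}.$$
The map $x\mapsto\log(1+x^+)$ is Lipschitz with constant $\log e$. Using (10), and then $\Lambda/(k\ell^2)=2^7$ and $k\ell^2\ge8$,
$$\begin{aligned}E\log\big(1+\hat S_i(U_i)^+\big)&\ge E\log\Big(1+\frac{\bar g_i}{k\ell^2}\Big)-E\log F_i-\tfrac12\log e\\&\ge7-\tfrac9{16}\log e-E\log F_i .\end{aligned}$$

*The rate.* By (10) and Jensen's inequality,
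$$E\log\sum_u\pi(u)\big(1+\hat S_i(u)^+\big)\le\log2.5 .$$
Compare the posterior law of $U_i$ given $(Z,\mathcal S)$ with the law proportional to $\pi(u)(1+\hat S_i(u)^+)$. Nonnegativity of relative entropy and the last two displays give
$$I(U_i;Z,\mathcal S)\ \ge\ 7-\tfrac9{16}\log e-\log2.5-E\log F_i\ \ge\ 4-E\log F_i .$$
By (4) and (9), $I(X;Z)\ge4K-K-2K=K$. Hence $C\ge r/w$. Finally, $w\le2G^2\rho^{-\ell}k\ell=2^{19}k^3\ell^7\rho^{-\ell}$. ∎

It remains to combine the three propositions.

***Proof of Theorem 1.*** The first term is Proposition 1. For the second, suppose first that $1-\rho\le2/(25L)$. By (3), $p\le1/(25L)$ and $1-p\ge\rho$, so Proposition 2 gives the claim.

Now suppose $1-\rho>2/(25L)$. Then
$$\rho^{7\ell_0}\le e^{-14\ell_0/(25L)}\le2^{-80}L^{-8}.$$
By (6), condition (8) holds with $k=2$ and $\ell=\ell_0$, and $2^{18}\ell_0^7/L\le2^{80}L^8$. Proposition 3 gives
$$C\ \ge\ \frac{C_s}{16}\,\rho^{\ell_0}\,\frac L{2^{18}\ell_0^7}\ \ge\ \frac{C_s}{16}\,\rho^{8\ell_0}.\qquad∎$$

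## V. Optimality of the Bounds

In this section $L$ is a free parameter. Let $\Phi_W(L)$ be the infimum of $C/C_s$ over all channels of Section II-A with $r\le LC_s$.

**Theorem 2.** As $L\to\infty$, uniformly over symmetric $W$,
$$L^{-8}\rho^{(2+o(1))L\log L}\ \le\ \Phi_W(L)\ \le\ 3L\,\rho^{(1/2-o(1))L\log L}.\tag{11}$$
If $W$ erases with probability $s/L$, for fixed $s>0$, then $\Phi_W(L)\to\max\{1-s,0\}$.

The upper bounds use a channel that carries its information in the positions of rare markers, which noise makes almost invisible. For large $L$, put
$$b=\lfloor\log L-3\log\log L\rfloor,\quad m=2^b,\quad\epsilon=b^{-2},\quad\beta=\lceil\log(L\log L)\rceil\le2b .$$
Let $\ell$ be the largest multiple of $2b$ not exceeding $(1-b^{-1/2})L\log L$.

Choose a binary $\beta\times(\ell-\beta)$ matrix $\mathbf A$ such that every nonzero vector in the row space $\mathcal V$ of $[\mathbf A\mid\mathbf I]$ has weight at least
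$$\delta=\tfrac12(\ell-\beta)-\sqrt{\beta\ell/2}=\big(\tfrac12-o(1)\big)\ell .$$
Such a matrix exists: by Hoeffding's inequality, a uniformly random one fails with probability at most $2^\beta e^{-\beta}<1$.

A *cell* is a string of $2b$ bits, read as a pair $(j_0,j_1)\in\{1,\dots,m\}^2$. On input $a$, the channel acts as follows.

- With probability $\epsilon$ it emits a *marker* $(v,\mathbf Av)$, where $v$ is uniform on $\{0,1\}^{\ell-\beta}$.
- Otherwise it emits a *filler*: a uniform cell $(j_0,j_1)$, followed by $j_a-1$ further independent uniform cells.

All blocks have length at most $\ell$. Both inputs have the same mean output length, and
$$r\le\epsilon\ell+2bm\le\epsilon L\big(\log L-\sqrt b+2\big).\tag{12}$$
The next two lemmas bound the capacity of this channel without and with noise.

**Lemma 4.** This channel satisfies $C_s\ge\epsilon\big(\log L-O(\log b)\big)$.

The proof is given in the Appendix.

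**Lemma 5.** Let $\mu$ be the law of a marker after passing through $W$, and let $\Delta=D(\mu\|\bar W^{\otimes\ell})$. Then $C\le\epsilon\Delta$.

*Proof.* Let $P_x$ be the law of $Z$ on input $x$. Let $P'_x$ be the corresponding law when markers are replaced by uniform $\ell$-bit strings. Revealing the type and the noisy content of each block gives, by data processing, $D(P_x\|P_x')\le n\epsilon\Delta$.

In the modified channel, $Y$ can be generated by reading a stream of fair bits up to a stopping time. So each string $y$ has probability at most $2^{-|y|}$. It follows that $P'_x\le(n\ell+1)R$, where $R$ is the uniform mixture of the laws $\bar W^{\otimes j}$, $0\le j\le n\ell$. For every input law,
$$I(X;Z)\le\max_xD(P_x\|R)\le n\epsilon\Delta+\log(n\ell+1).\qquad∎$$

***Proof of Theorem 2.*** For the lower bound in (11), apply Proposition 3 with $k=\lceil\log L\rceil$ and window length $\lceil2L(\log L+3\log\log L)\rceil$. For large $L$, condition (8) holds for every channel with $r/C_s\le L$, and the denominator is at most $L^8$. Since $r\ge C_s$, the bound follows.

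For the upper bound, (12) and Lemma 4 show that the marker channel has $r\le LC_s$ for large $L$. Lemmas 4 and 5 then give
$$\Phi_W(L)\le(1+o(1))\,\Delta/\log L.\tag{13}$$
A marker has density $\sum_{v\in\mathcal V}(-1)^{v\cdot y}$ with respect to the uniform law. Hence
$$\frac{d\mu}{d\bar W^{\otimes\ell}}(z)=\sum_{v\in\mathcal V}\ \prod_{i:v_i=1}\phi(z_i).\tag{14}$$
The terms are orthogonal under $\bar W^{\otimes\ell}$, and the term of $v$ has squared norm $\rho^{\mathrm{wt}(v)}$. By Jensen's inequality,
$$\Delta\le\log(1+2^\beta\rho^\delta)\le(2\log e)\,L\log L\cdot\rho^\delta .$$
Since $2\log e<3$, this and (13) complete the proof of (11).

Now let $W$ erase with probability $s/L$. Under $\mu$, the sum (14) counts the vectors of $\mathcal V$ whose support avoids all erasures. Given $\nu$ erasures, a fixed nonzero vector does so with probability at most $(1-\delta/\ell)^\nu=2^{-(1-o(1))\nu}$. Applying Jensen's inequality conditionally on $\nu$,
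$$\Delta\le1+E\big(\beta-(1-o(1))\nu\big)^+ .$$
The binomial variable $\nu$ has mean $(s+o(1))\beta$ and variance $O(\beta)$. Also $\beta\sim\log L$. So (13) gives $\Phi_W(L)\le\max\{1-s,0\}+o(1)$. Proposition 1 gives the matching lower bound. ∎

## VI. Numerical Examples

### A. Erasures and AWGN

Table I compares the penalties that multiply $r$. They apply to every channel of Section II-A. The AWGN entries use inputs $\pm1$, noise variance $\sigma^2$, and [1, Theorem 6].

**Table I. Penalty per output bit.**

| Noise | Bound of [1] | Proposition 1 |
|---|---|---|
| Erasure probability 0.01 | 0.052 | 0.010 |
| Erasure probability 0.1 | 0.200 | 0.100 |
| AWGN, $\sigma=0.5$ | 0.094 | 0.087 |
| AWGN, $\sigma=1$ | 0.542 | 0.514 |

### B. Deletion/Substitution Channel

Bound (2) is obtained in [8] by estimating $I(X;Y)-H(Y|Z)$ for the Poisson repetition channel of mean $\lambda=1.79$. The input is a symmetric Markov chain that changes value with probability $0.23$. The resulting rate, multiplied by $(1-p_d)/\lambda$, is a lower bound for the deletion/substitution channel [8, Corollaries 7 and 8].

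Here $q_0q_1/\lambda=e^{-2\lambda}$, and $0.23\,e^{-3.58}>0.0064$. So (7) gives a small but strict improvement of (2) for $0<p\le1/2$ and $p_d<1$:
$$C\ \ge\ (1-p_d)\,[\,h(p\star0.1177)-0.9936\,h(p)-0.4043\,].$$

## VII. Summary and Conclusions

We showed that symmetric memoryless noise leaves at least a fraction $\frac1{16}\rho^{O(L\log2L)}$ of the capacity of any binary memoryless synchronization error channel with finite mean output lengths. A marker channel shows that the order $L\log L$ is necessary in the worst case. The same channel shows that the linear bound $C_s-r(1-c)$ is asymptotically exact for erasures of probability $s/L$. We have not determined the constant in the worst-case exponent, which lies between $1/2$ and $2$. Particular channels may retain much more than the worst case.

## Appendix: Proof of Lemma 4

Let $X$ be uniform. Let $\Theta\in\{0,1\}^n$ indicate which inputs produce markers, and let $\Pi$ be the set of output cells at which markers end. Then
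$$I(X;Y)\ \ge\ I(X;Y,\Pi\mid\Theta)-H(\Theta)-H(\Pi\mid Y).\tag{15}$$
We have $H(\Theta)=nh(\epsilon)=n\epsilon\,O(\log b)$.

*Locating the markers.* Flag a cell if the $\ell$ output bits ending with it have the form $(v,\mathbf Av)$. The flags are a function of $Y$, and every cell of $\Pi$ is flagged.

Generate the output cell by cell. Whether the next cell exists, and whether it ends a marker, is determined by $X$, $\Theta$ and the earlier cells. If it exists and does not end a marker, it is conditionally uniform, because all $\beta\le2b$ check bits of a marker lie in its last cell. It is then flagged with probability at most $2^{-\beta}$.

One bit per flag specifies $\Pi$. By (12), $r\le\epsilon2^\beta$, so
$$H(\Pi\mid Y)\le n\epsilon+2^{-\beta}nr\le2n\epsilon .$$

*Information between markers.* The triple $(Y,\Pi,\Theta)$ determines the output of each maximal run of fillers. Let $I_\tau$ be the mutual information between $\tau$ uniform input bits and the concatenation of their fillers. Inputs in different runs are independent, so the first term of (15) is at least the expected sum of $I_\tau$ over the runs. We claim that
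$$I_\tau\ \ge\ -\log(2^{-\tau}+\tau/m).\tag{16}$$

Let $V=(V_1,V_2,\dots)$ be independent uniform cells. For $x\in\{0,1\}^\tau$ define
$$t_0(x)=0,\qquad t_i(x)=t_{i-1}(x)+j_{x_i}\big(V_{t_{i-1}(x)+1}\big).$$
The output on input $x$ may be taken to be $V_1\cdots V_{t_\tau(x)}$. The event $\{t_i(x)=t\}$ depends only on $V_1,\dots,V_t$. Thus a given string of $t$ cells has probability $m^{-2t}$ if the walk of $x$ on it ends at $t$, and probability zero otherwise.

Let $U,U'$ be independent and uniform on $\{0,1\}^\tau$, and independent of $V$. By the preceding observation and Jensen's inequality,
$$I_\tau=E\big[-\log\Pr\big(t_\tau(U')=t_\tau(U)\mid U,V\big)\big]\ \ge\ -\log\Pr\big(t_\tau(U')=t_\tau(U)\big).$$

Suppose $x\ne x'$ and the two walks end at the same point. At the last index $i$ with $(t_{i-1}(x),x_i)\ne(t_{i-1}(x'),x'_i)$, we must have $t_i(x)=t_i(x')$.

For each fixed $i$, the probability that these pairs differ and $t_i(x)=t_i(x')$ is at most $1/m$. Indeed, condition on $t_{i-1}(x)=t$ and $t_{i-1}(x')=t'$, say with $t\le t'$. This event depends only on $V_1,\dots,V_{t'}$. Since the pairs differ, the jump $j_{x'_i}(V_{t'+1})$ is uniform and independent of these cells together with $j_{x_i}(V_{t+1})$. A union bound over $i$, and $\Pr(U=U')=2^{-\tau}$, prove (16).

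*Counting runs.* For $b\le\tau\le b^3$, (16) gives $I_\tau\ge b-\log(1+b^3)$. The expected number of runs with length in this range is at least
$$(n-b^3-1)\sum_{\tau=b}^{b^3}\epsilon^2(1-\epsilon)^\tau\ \ge\ (n-b^3-1)\,\epsilon\,(1-1/b-e^{-b}).$$
Substituting in (15) and letting $n\to\infty$ gives $C_s\ge\epsilon(b-O(\log b))$. Since $b=\log L-O(\log b)$, the lemma follows. ∎
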